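# Graded Decoupling: The Minimax Error of Individual-Level Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Learning to Rank (ULTR) explains a click as the product of relevance and observation. When both depend on the same features, click rates alone cannot separate them. Chen et al. (2022) gave pairwise guarantees when the observation has a small Lipschitz constant $\alpha$, and left open the cases of large $\alpha$, high dimension and inexact click fits. We answer these questions in terms of how nearly relevance is graded. Suppose that log-relevance lies within $\eta$ of $K$ unknown levels, assigned to documents arbitrarily. For $d^k$ documents with $d$-dimensional Gaussian features, we prove that as $d\to\infty$ the minimax decoupling error is, up to universal constants,

$$\min\big\{\alpha,\ B,\ K^2(\eta+\alpha/\sqrt k)\big\},$$

where $B$ bounds the log-probabilities. Exactly graded relevance can therefore be decoupled for every $\alpha$, and error $\epsilon$ takes $d^{\Theta(K^4\alpha^2/\epsilon^2)}$ documents. An algorithm that only solves linear systems attains this exponent up to logarithmic factors, without knowing the feature distribution. Finally, $2K-1$ impressions per document suffice for decoupling in polynomial time, while $2K-2$ do not suffice with any number of documents.

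## 1 Introduction

Click logs are a cheap source of supervision for ranking models, but users can only click on what they observe. ULTR removes this bias by dividing each click by its observation probability [11]. Most methods let that probability depend on the position alone.

Chen et al. [6] argued for *individual-level* ULTR, in which observation also depends on the document's features. They identified the *coupling effect*: any positive function of the features can be moved between the two factors of the click rate. Their Lipschitz and Bernoulli Decoupling (LBD) orders a pair of documents correctly when their relevance gap outweighs the possible change in observation between them. They noted two limitations. The theory needs a perfect click fit, and its bounds fail when $\alpha$ is large, as may happen in high dimension.

We use one further piece of structure. Relevance is customarily modeled by a few grades, and the simulations of [6] use five. If two graded explanations fit the same clicks, the ratio of their observation models is continuous and takes finitely many values. It is therefore constant, whatever $\alpha$ is.

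This argument needs click rates everywhere, and it breaks down on a sample. Polynomially many Gaussian documents are, with high probability, all at distance at least $\sqrt d$ from each other. Any bounded values on them extend to an $O(1/\sqrt d)$-Lipschitz function. A constant ranker with a very flat observation model then fits the log perfectly. We show that polynomially many documents suffice nevertheless, and we determine the exponent. Our contributions are:

1. We determine the minimax decoupling error up to universal constants, jointly in the Lipschitz constant, the number of grades, the deviation from the grades and the sample exponent (Theorem 2).
2. We propose Harmonic Decoupling, a polynomial-time method with a nearly optimal exponent. It needs no labels, swaps, partition of the features or unbiased position (Theorem 3).
3. We bound the effect of an inexact click fit (Theorem 1) and find the exact number of impressions needed per document (Theorem 4).

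## 2 Related Work

**Identifiability in ULTR.** Oosterhuis [16] showed that a click model can fit perfectly and still be inconsistent. Chen et al. [5] and Hager et al. [10] identify relevance when documents, or their features, overlap across values of a separate bias factor. There is no such overlap when the bias factor is the document itself. Tian et al. [22] allow heterogeneous observation but treat the first position as unbiased.

**Step and Smooth Decompositions.** The closest mathematical work is by Vinas and Amini [23], who separate a continuous function from one with $K$ levels. The qualitative argument above is known from this literature. They recover all labels when the sample is connected by edges along which the continuous part changes by less than $1/(2K)$ times the smallest level gap. With polynomially many Gaussian points, this requires $\alpha=O(1/\sqrt d)$. The unwrapping of modulo samples in [8] also uses close neighbors. We bound the mean error, and need neither close neighbors nor a level gap.

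**Lipschitz Regression.** With noisy values of the function itself, Bizeul and Klartag [2] obtain root-mean-square minimax error of order $\alpha/\sqrt k$ from $d^k$ Gaussian samples. Theorem 2 shows that coupling costs a factor $K^2$ over this rate. Like theirs, our lower bound uses random multilinear functions. Smoothed Hermite approximation with gradient control also appears in [12].

**Borrowed Techniques.** We use the Modica–Mortola argument [13], the pinning lemma [14, 19], coupling by change of measure [1] and subtractive dither [20]. Our algorithm combines functional lifting [18] with the harmonic potentials of random-walker segmentation [9]. The number $2K-1$ is the classical threshold for binomial mixtures [21] and has been applied to label noise [15]. Here no feature vector recurs in the sample, and the mixture at a point does not determine the observation there.

## 3 Preliminaries

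Fix a position, and let $\mu$ be the law of the features $x\in\mathbb R^d$ of the documents logged there. The **examination hypothesis** reads

$$c(x)=r(x)\,o(x),\qquad\text{that is,}\qquad \log c=\ell+g,$$

where $\ell=\log r$ and $g=\log o$. The log contains independent documents $x_1,\dots,x_N\sim\mu$. Each is displayed $m$ times and receives independent Bernoulli$(c(x_i))$ clicks. Let $y_i\in[-\infty,0]$ be the logarithm of its click frequency.

We write $\gamma$ for the standard Gaussian measure and $\|h\|_*=\mathbb E_\mu|h-\mathbb E_\mu h|$. We say that $\mu$ has **Cheeger constant** $\kappa$ if it has a density and $\|h\|_*\le\kappa\,\mathbb E_\mu\|\nabla h\|$ for all bounded locally Lipschitz $h$. This is a quantitative form of connectedness. For $\gamma$ it holds with $\kappa=2$ in every dimension [17].

## 4 Our method

We set up the problem in § 4.1, give its minimax error in § 4.2, and turn to computation in § 4.3. All proofs are in Appendix A.

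### 4.1 Graded Decoupling

Fix $\alpha>0$, $\eta\ge0$ and integers $B\ge1$, $K\ge2$.

**Assumption 1** (Lipschitz Observation)**.** *The function $g:\mathbb R^d\to[-B,0]$ is $\alpha$-Lipschitz.*

On this range, the assumption is that of [6] up to a factor $e^B$ in the constant.

**Assumption 2** (Graded Relevance)**.** *The function $\ell:\mathbb R^d\to[-B,0]$ is measurable, and its values lie within $\eta$ of an unknown set $L\subset[-B,0]$ with at most $K$ elements.*

Grades may be arbitrarily close together, and their assignment may depend on $g$ in any way.

**Definition 1** (Decoupling Error)**.** *The error of an estimate $\hat g$ is $\mathrm{err}(\hat g)=\|\hat g-g\|_*$. The minimax error $\mathcal R_\mu(N,m)$ is the infimum, over randomized estimators, of the supremum of $\mathbb E\,\mathrm{err}(\hat g)$ under Assumptions 1 and 2.*

The relevance estimate $\hat r=ce^{-\hat g}$ satisfies $\|\log\hat r-\log r\|_*=\mathrm{err}(\hat g)$. Zero error is thus the hard decoupling of [6], up to a global scale. By Markov's inequality, the probability that a random pair has log-relevance gap at least $\delta$ and is misordered by $\hat r$ is at most $2\,\mathrm{err}(\hat g)/\delta$. If $\hat g\ge-B-1$, inverse propensity weighting by $e^{-\hat g}$ estimates every objective $\mathbb E[\phi r]$ with $|\phi|\le1$, up to one common scale, with bias at most $e^{B+1}\mathrm{err}(\hat g)$.

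**Theorem 1** (Inexact Click Fit)**.** *Let $\mu$ have Cheeger constant $\kappa$. If $\hat g$ is bounded and $\beta$-Lipschitz and $\hat\ell$ takes at most $K$ values, then*

$$\mathrm{err}(\hat g)\le 2K\sqrt{\kappa(\alpha+\beta)\big(\eta+\mathbb E_\mu|\log c-\hat\ell-\hat g|\big)}.$$

**Remark 1.** Neither Lipschitz constant has to be small. However, the theorem concerns the population fit. As explained in § 1, a good fit on the sample does not imply one.

### 4.2 The Minimax Error

The following is our main result.

**Theorem 2** (Minimax Decoupling)**.** *Fix integers $k\ge1$ and $m\ge36e^{2B}\max\{1,k/\alpha^2\}$, and let*

$$\Delta=\min\big\{\alpha,\ B,\ K^2(\eta+\alpha/\sqrt k)\big\}.$$

*Then*

$$\frac{\Delta}{200}\le\liminf_{d\to\infty}\mathcal R_\gamma(d^k,m)\le\limsup_{d\to\infty}\mathcal R_\gamma(d^k,m)\le31\Delta .$$

*The upper bound also holds for every image of $\gamma$ under a 1-Lipschitz map. The lower bound also holds when the exact click rates $c(x_i)$ are revealed.*

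**Remark 2.** For $\eta=0$ and $\epsilon\le\min\{\alpha,B\}/400$, the least exponent $k$ that achieves error $\epsilon$ is $\Theta(K^4\alpha^2/\epsilon^2)$. For $\eta\ge B$, the grades impose no restriction. The position-based estimate $\hat g=0$ is then minimax up to a constant, so a Lipschitz assumption alone cannot improve the order of the worst-case error.

**Remark 3.** The factor $K^2$ arises because a staircase with $K^2$ steps is the difference of two functions with $K$ values each. The two scenarios in the lower bound rank two half-spaces, each of mass above $0.42$, in opposite orders. The obstruction therefore also affects the recovery of order, called soft decoupling in [6].

### 4.3 Efficient Decoupling

In this subsection $\mu$ is unknown. It has Cheeger constant $\kappa$ and satisfies $\mu\le b\gamma'$ for some Gaussian measure $\gamma'$ with covariance $0\prec\Sigma\preceq\mathrm{Id}$. Fix $0<\epsilon\le\min\{1,\alpha\}$ and put

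$$T=KBb(1+\kappa)(1+\alpha)/\epsilon .$$

**Theorem 3** (Harmonic Decoupling)**.** *Let $\eta\le\epsilon/(32K^2)$. With*

$$q=O\big(K^4\alpha^2\epsilon^{-2}\log^2T\big),\qquad N=(dT)^{O(q)},\qquad m=O\big(e^{2B}K^4\epsilon^{-2}\log T\big),$$

*the algorithm of § 5 achieves $\mathrm{err}(\hat g)\le\epsilon$ with probability at least $0.9$. Given the pairs $(x_i,y_i)$, it uses $(dT)^{O(q)}$ arithmetic operations. It does not need to know $\gamma'$.*

Far fewer impressions are enough if we accept a larger exponent.

**Theorem 4** (Impression Threshold)**.** *Let $\eta=0$.*

1. *If $m=2K-1$ and $\gamma'=\gamma$, then $\mathrm{err}(\hat g)\le\epsilon$ can be achieved with probability at least $0.9$ using at most $Cd^{C}$ documents and operations, where $C$ depends only on $\alpha,B,K,b,\kappa,\epsilon$.*
2. *If $m\le2K-2$, then $\mathcal R_\gamma(N,m)\ge\min\{\alpha,B/K\}/25$ for all $d$ and $N$.*

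**Remark 4.** Binary relevance thus needs exactly three impressions. The hypotheses also allow deterministic logging. Suppose that a ranker sorts $n$ independent standard Gaussian candidates by a linear score. At each position, $d\mu/d\gamma$ is log-concave and at most $n$. A law with a log-concave density relative to $\gamma$ is a 1-Lipschitz image of $\gamma$ [3]. All our upper bounds therefore apply, with $b=n$ and $\kappa=2$.

## 5 Model Implementation

Fitting $g$ together with a grade assignment is a nonconvex problem. We add a coordinate $\tau\in\mathcal I=[-B-1,1]$, representing a candidate value of $g(x)$, and view $\mathbb R^d\times\mathcal I$ as an electrical medium. A point conducts when the clicks rule out that value. The graph of $g$ is then an insulating sheet. If we apply a unit voltage across $\mathcal I$, the potential drops only near sheets parallel to this graph, and this reveals $g$ up to a constant.

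**Conductance.** Set

$$\zeta=\frac1{\lceil16K^2/\epsilon\rceil},\qquad \lambda=\frac{\zeta}{(160T)^2},\qquad q=\Big\lceil\frac{2\alpha^2}{\zeta^2}\log^2\frac{2b}\lambda\Big\rceil. \tag{1}$$

A *candidate* is a nonempty set $\Lambda\subset\zeta\mathbb Z\cap[-B,0]$ with at most $K$ elements. Document $i$ receives the weight

$$w_{i,\Lambda}(\tau)=\mathbf 1\{\mathrm{dist}(y_i-\tau,\Lambda)>6\zeta\}. \tag{2}$$

**Potential.** A *potential* $v(x,\tau)$ is a polynomial of degree at most $q$ in $x$ at each grid point $\tau\in\zeta\mathbb Z\cap\mathcal I$, and is linear in $\tau$ between grid points. It satisfies $v(\cdot,-B-1)=0$ and $v(\cdot,1)=1$. Write $\nabla_\alpha v=(\nabla_xv,\ \alpha\,\partial_\tau v)$.

**Objective Function and Training Process.** For each candidate, minimize

$$\hat{\mathcal E}_\Lambda(v)=\frac1N\sum_{i=1}^N\int_{\mathcal I}\big(w_{i,\Lambda}(\tau)+\lambda\big)\,\|\nabla_\alpha v(x_i,\tau)\|^2\,d\tau$$

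over potentials. This is a nonnegative quadratic with explicit coefficients, so one linear system suffices. Let $(\hat\Lambda,\hat v)$ attain the smallest value. With $[\cdot]$ denoting clipping to $[0,1]$, output

$$\hat g(x)=1-\int_{\mathcal I}[\hat v(x,\tau)]\,d\tau .$$

## 6 Conclusion

For graded relevance, a large Lipschitz constant does not prevent individual-level decoupling. It sets the exponent of a sample size that is polynomial in the dimension. We determined this exponent up to constants, nearly attained it by solving linear systems, and found the exact number of impressions required.

**Limitations.** (1) Theorem 2 fixes $k$ and lets $d$ grow. (2) The efficient method loses a squared logarithm in the exponent, and the exponent in Theorem 4 is not optimized. (3) The guarantees concern the documents logged at one position and assume independent impressions. (4) The worst-case exponents are large, and we report no experiments.

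## Appendix

## A Proofs of the Theorems

The seminorm $\|h\|_*$ is at most the standard deviation of $h$, and hence at most half the length of an interval containing its values. Under $\gamma$, an $a$-Lipschitz function has variance at most $a^2$, and it deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2a^2}$. Since $c\ge e^{-2B}$, the multiplicative Chernoff bound gives

$$\Pr\big(|y_i-\log c(x_i)|>s\ \big|\ x_i\big)\le2\exp(-me^{-2B}s^2/12),\qquad 0<s\le1. \tag{3}$$

We write $P_t$ for the Ornstein–Uhlenbeck (OU) semigroup, which multiplies Hermite components of degree $n$ by $e^{-nt}$.

### A.1 Proof of Theorem 1

Let $h=\hat g-g$ and $D=L-\hat\ell(\mathbb R^d)$. Then $D$ has at most $K^2$ points, and

$$\mathbb E\,\mathrm{dist}(h,D)\le\eta+\mathbb E|\log c-\hat\ell-\hat g|.$$

Let $F'=\mathrm{dist}(\cdot,D)$. The set $\{F'\le t\}$ has length at most $2K^2t$, so

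$$|F(a)-F(a')|\ge\int_0^\infty(|a-a'|-2K^2t)_+\,dt=\frac{(a-a')^2}{4K^2}.$$

Applying this to two independent copies of $h$ yields

$$2\,\mathrm{Var}\,h\le8K^2\|F(h)\|_*\le8K^2\kappa(\alpha+\beta)\,\mathbb E\,\mathrm{dist}(h,D).\qquad\square$$

### A.2 Proof of the Upper Bound in Theorem 2

The key step is to control posterior variance at almost every point, since a bound on its average would not give the sharp rate. We first show that tilting $\gamma$ does not increase the exponent of $d$ in its eigenvalue count.

**Lemma 1.** *Let $d\ge8$. Let $V$ be smooth with bounded derivatives, $|V|\le A$ and $\|\nabla V\|\le A$, and let $\nu\propto e^V\gamma$ be a probability measure. The form $\int\|\nabla f\|^2d\nu$ on $L^2(\nu)$ has discrete spectrum, with at most $C_A(e^2d)^\omega$ eigenvalues in $[0,\omega]$, where $C_A=16e^{4A^2+4A}$.*

*Proof.* The semigroup $Q_t$ of the form belongs to the diffusion $dX=(\nabla V(X)-X)\,dt+\sqrt2\,d\mathsf B$. Start it at $z$ and set $Y_t=X_t+(1-t)e^{-t}(z'-z)$. Then $Y_0=z'$ and $Y_1=X_1$, and $Y$ is an OU process with an extra drift of norm at most $a=A+\|z-z'\|$.

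By Girsanov's theorem, $Y$ is an OU process on $[0,1]$ under a measure $\mathbb Q$ with $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{a^2/2}$. Cauchy–Schwarz gives

$$|Q_1f(z)|\le e^{(A+\|z-z'\|)^2/4}\sqrt{P_1f^2(z')}. \tag{4}$$

Next run $X$ from $x$, and a stationary OU process $Z$, with the same Brownian motion until time $t=\frac12\log d$. Subtracting their equations gives $\|X_t-Z_t\|\le A+\|x-Z_0\|/\sqrt d$. Apply (4) at $(X_t,Z_t)$ and use Cauchy–Schwarz again:

$$|Q_{t+1}f(x)|^2\le e^{4A^2}\,\mathbb E\,e^{\|x-Z_0\|^2/d}\ \|f\|^2_{L^2(\gamma)}.$$

The expectation has $\gamma$-integral $(1-4/d)^{-d/2}\le16$, and $e^{-2A}\le d\nu/d\gamma\le e^{2A}$. By Bessel's inequality, the squared Hilbert–Schmidt norm of $Q_{t+1}$ is at most $C_A$. Each eigenvalue in $[0,\omega]$ contributes at least $e^{-2(t+1)\omega}=(e^2d)^{-\omega}$ to it. $\square$

**Lemma 2.** *For $\omega,\delta>0$ there is $C=C(\alpha,B,\omega,\delta)$ with the following property for all $d\ge8$. Let $g$ be drawn from a finite set of functions satisfying Assumption 1, with covariance kernel $\Gamma$ and $\sigma^2(x)=\Gamma(x,x)$. If $\|\Gamma\|^2_{L^2(\gamma\otimes\gamma)}\le d^{-\omega}/C$, then $\gamma(\sigma>2\alpha/\sqrt\omega)\le\delta$.*

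*Proof.* Put $s_0=\alpha/\sqrt\omega$ and suppose that $\gamma(\sigma>2s_0)>\delta$. Standard deviation is a seminorm, so $\sigma$ is $\alpha$-Lipschitz. Let $V$ be a mollification of $a\sigma$ with $|V-a\sigma|\le1$. Lemma 1 applies with $A=a\max\{\alpha,B\}$, and

$$\nu(\sigma\le1.5s_0)\le e^{2-as_0/2}/\delta .$$

Choose $a$, independently of $d$, so that this is at most $1/9$. Then $\int\sigma^2d\nu\ge2s_0^2$.

On the other hand, $u=g-\mathbb Eg$ satisfies $\mathbb E\|\nabla u\|^2\le\alpha^2$ almost everywhere. Let $\phi_i$ be the orthonormal eigenfunctions with eigenvalue at most $\omega$. Then

$$\int\sigma^2d\nu\le\sum_i\mathbb E\langle u,\phi_i\rangle_\nu^2+\frac{\alpha^2}{\omega}=\Big\langle\Gamma,\sum_i\phi_i\otimes\phi_i\Big\rangle_{\nu\otimes\nu}+s_0^2 .$$

The inner product is at most $e^{2A}\|\Gamma\|_{L^2(\gamma\otimes\gamma)}\sqrt{C_A(e^2d)^\omega}$. For large $C$ this is less than $s_0^2$, a contradiction. $\square$

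We now prove the upper bound. The estimate $\hat g=0$ has error at most $\min\{\alpha,B\}$. It remains to achieve $31K^2s+o(1)$, where $s=\eta+\alpha/\sqrt k$.

**Step 1: Reduction to a prior.** The functions allowed by Assumption 1 form a compact subset of $L^1(\gamma)$. We may round estimates in this set to a finite net at arbitrarily small cost. The randomized rules with values in the net form a convex weak-* compact set. Each risk is affine and continuous on it, because the data laws have a common dominating measure. By the minimax theorem [7], it suffices to bound the Bayes risk uniformly over finitely supported priors on $(g,\ell,L)$. Fix such a prior. Every $o(1)$ below is uniform in it.

**Step 2: Side information.** Let $\Lambda$ be $L$ rounded to multiples of $s$. The number of its possible values does not depend on $d$. Draw fresh points $z_i\sim\gamma$ and bits $\xi_i\sim\mathrm{Bernoulli}(-g(z_i)/B)$. Define

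$$\mathcal S_j=(\Lambda,(z_i,\xi_i)_{i\le j}),\qquad\mathcal D_n=(x_i,y_i)_{i\le n}.$$

Put $N=d^k$ and $J=\lceil d^{k/2}\rceil$. Choose $0\le j<J$ and $0\le n<N$ uniformly and independently. Let $\bar g$, $\Gamma$ and $\sigma^2$ be the posterior mean, covariance and variance of $g$ given $(\mathcal D_n,\mathcal S_j)$.

Given $z_{j+1}=z$, the posterior covariance of $g(x)$ with $\xi_{j+1}$ is $-\Gamma(x,z)/B$. Revealing this bit therefore lowers the expected variance of $g(x)$ by at least $\Gamma(x,z)^2/B^2$. The total decrease over all $j$ is at most $B^2$, so $\mathbb E\|\Gamma\|^2_{L^2(\gamma\otimes\gamma)}\le B^4/J$. Markov's inequality and Lemma 2, with $\omega=k/4$ and arbitrary $\delta$, give

$$\mathbb E\,\gamma(\sigma>4s)=o(1). \tag{5}$$

**Step 3: The side information barely changes click predictions.** Let $\pi_x$ be the predictive law of $y$ for a fresh document $x$, given $\mathcal D_n$. Let $\pi_x^{\mathcal S}$ be this law given also $\mathcal S_j$. The $z_i$ are independent of $\mathcal D_N$, so the mutual information between $\mathcal S_j$ and $\mathcal D_N$ is at most $J+O(1)$. By the chain rule,

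$$\mathbb E\int\mathrm{KL}(\pi^{\mathcal S}_x\,\|\,\pi_x)\,d\gamma(x)\le\frac{J+O(1)}N=o(1).$$

Call $x$ *good* if $\sigma(x)\le4s$ and the two laws are within $0.1$ in total variation. By (5) and Pinsker's inequality, the other points have expected measure $o(1)$.

At a good point, $|g(x)-\bar g(x)|\le12s$ with posterior probability at least $8/9$. Also $\mathrm{dist}(\ell(x),\Lambda)\le2s$, and by (3), $|y-\log c(x)|\le s$ with probability at least $0.9$. Consequently

$$\pi_x\big(\bar g(x)+\Lambda+[-15s,15s]\big)\ge1-\tfrac19-0.1-0.1>\tfrac12. \tag{6}$$

**Step 4: The estimator.** Draw $\mathcal S'$ from the conditional law of $\mathcal S_j$ given $\mathcal D_n$, and output the corresponding posterior mean $\bar g'$. This uses only the log and the prior. Since $(\mathcal D_n,\mathcal S')$ has the law of $(\mathcal D_n,\mathcal S_j)$, Step 3 applies to it too, with the same $\pi_x$.

If $x$ is good for both, the two sets in (6) intersect. Thus $h=\bar g'-\bar g$ takes a value in $D=\Lambda-\Lambda'+[-30s,30s]$, a set of length at most $60K^2s$. Write

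$$h=\int_0^h\mathbf 1_D+\int_0^h\mathbf 1_{D^c}.$$

The first term ranges over an interval of length at most $60K^2s$. The second has gradient of norm at most $2\alpha\mathbf 1\{h\notin D\}$ almost everywhere. Cheeger's inequality gives $\mathbb E\|h\|_*\le30K^2s+o(1)$. By (5) and $\sigma\le B$, we also have $\mathbb E\|\bar g-g\|_*\le4s+o(1)$. The sum is at most $31K^2s+o(1)$.

Finally, let $\mu$ be the image of $\gamma$ under a 1-Lipschitz map $\mathcal T$. Replace each $x_i$ by a draw from $\gamma(\cdot\mid\mathcal T=x_i)$, and estimate $g\circ\mathcal T$ as above. Output the conditional expectation of that estimate given $\mathcal T=x$. By Jensen's inequality, this does not increase the error. $\square$

### A.3 Proof of the Lower Bound in Theorem 2

**Lemma 3.** *Fix $k$ and let $N=d^k$. There is a random $2\sqrt k$-Lipschitz function $U:\mathbb R^d\to[0,1]$, independent of the documents, such that the law of $(x_i,U(x_i))_{i\le N}$ is within $o(1)$ of $(\gamma\otimes\mathrm{Unif}[0,1])^N$ in total variation.*

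*Proof.* Take $p=2k+1$ disjoint blocks of $n=\lfloor d/p\rfloor$ coordinates, and let $\hat x^1,\dots,\hat x^p$ be the blocks of $x$ scaled to unit length. Let $G$ be a $p$-linear form with independent standard Gaussian coefficients, and put $Z(x)=G(\hat x^1,\dots,\hat x^p)$.

Given the documents, $(Z(x_i))_i$ is Gaussian with covariance $\mathrm{Id}+E$. Here $E_{ii}=0$ and $E_{ij}=\prod_a\langle\hat x_i^a,\hat x_j^a\rangle$ for $i\ne j$. Hence $\mathbb E\|E\|_F^2\le N^2n^{-p}=o(1)$. When $\|E\|_F\le1/2$, the KL divergence from the standard Gaussian is at most $\|E\|_F^2$. So $\Phi\circ Z$ has the required distributional property, where $\Phi$ is the normal distribution function.

Define $U(x)=\inf_{x'}\{\Phi(Z(x'))+2\sqrt k\|x-x'\|\}$, with the infimum over points whose blocks are nonzero. This function is $2\sqrt k$-Lipschitz and takes values in $[0,1]$. It remains to show that it equals $\Phi\circ Z$ on the sample.

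Let $G_a(x)\in\mathbb R^n$ be obtained from $Z(x)$ by leaving slot $a$ free. For fixed $x$ it is a standard Gaussian vector. By concentration and a union bound, with probability $1-o(1)$ every block of every $x_i$ has norm at least $0.9\sqrt n$, and all $\|G_a(x_i)\|\le1.1\sqrt n$. A union bound over $1/(2p)$-nets of the spheres also gives $|G|=O_k(\sqrt n)$ on all tuples of unit vectors, with probability $1-o(1)$.

On these events, within unit distance of $x_i$ each normalized block moves by $O(n^{-1/2})$, so each $G_a$ moves by $O_k(1)$. The gradient of $Z$ in block $a$ has norm at most $\|G_a\|$ divided by the norm of that block. Hence $\|\nabla Z\|\le2\sqrt p$ on the unit ball around $x_i$, and $\Phi\circ Z$ is $2\sqrt k$-Lipschitz there. Points outside the ball contribute more than 1 to the infimum. Thus $U(x_i)=\Phi(Z(x_i))$ for all $i$. $\square$

Set

$$H=\min\Big\{\frac\alpha5,\ \frac B2,\ (K^2-1)\max\Big(\eta,\frac{\alpha}{4\sqrt k}\Big)\Big\}\ge0.15\Delta,\qquad s=\frac H{K^2-1}\le\frac H3 .$$

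Let $f(x)$ be $(H+\alpha x^{(1)})/2$ clipped to $[0,H]$, where $x^{(1)}$ is the first coordinate. It is $\alpha/2$-Lipschitz, has mean $H/2$, and equals $0$ or $H$ when $|x^{(1)}|\ge1/5$. Hence

$$\|f\|_*\ge0.42H. \tag{7}$$

For $u\in[0,1)$, write $f(x)/s+u=Kj_1+j_0+u'$ with $j_0,j_1\in\{0,\dots,K-1\}$ and $u'\in[0,1)$. For fixed $x$, the map $u\mapsto u'$ is a measure-preserving bijection. Consider two scenarios:

$$\begin{aligned}
g_0&=-H-su, & \ell_0&=-H+sKj_1,\\
g_1&=-H+f-su', & \ell_1&=-H-sj_0 .
\end{aligned}$$

All four quantities lie in $[-2H,0]\subset[-B,0]$, and $g_0+\ell_0=g_1+\ell_1$.

Suppose first that $s\le\alpha/(4\sqrt k)$. Take $u=U(x)$ in scenario 0 and $u'=U(x)$ in scenario 1. Where $U=1$, compute the digits as if $U=0$. Both scenarios satisfy Assumptions 1 and 2. If the $U(x_i)$ were independent and uniform, the features and exact click rates would have the same law in both. By Lemma 3, the two logs can be coupled to agree with probability $1-o(1)$.

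Otherwise $s\le\eta$. Take $u=0$, and move the term $-su'$ from $g_1$ to $\ell_1$. Both assumptions hold again, and the click rates agree everywhere.

In either case, the errors of a single estimate in the two scenarios sum to at least $\|f\|_*-s\ge0.086H$. One scenario therefore has risk at least $0.043H-o(1)$, and $0.043H\ge\Delta/200$.

For Remark 3, note that $j_0=j_1=0$ when $x^{(1)}\le-1/5$, and $j_0=j_1=K-1$ when $x^{(1)}\ge1/5$. $\square$

### A.4 Proof of Theorem 3

We analyze the algorithm for general weights, which will also serve for Theorem 4. Let $1/\zeta$ be any positive integer, and define $\lambda$ and $q$ from it by (1). Suppose that the documents with their weights $w_{i,\Lambda}\in[0,1]$ are independent and identically distributed. Put $W_\Lambda(x,\tau)=\mathbb E[w_{i,\Lambda}(\tau)\mid x_i=x]$ and $\rho=\epsilon/(2K^2)$.

**Lemma 4.** *Suppose that there are a set $\mathcal A$ with $\mu(\mathcal A)\le\lambda$ and a candidate $\Lambda^*$ such that, for $x\notin\mathcal A$:*

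- *(a) for every candidate $\Lambda$, $W_\Lambda(x,\tau)\ge1/2$ when $\mathrm{dist}(\tau-g(x),L-\Lambda)>\rho$;*
- *(b) $W_{\Lambda^*}(x,\tau)\le\lambda$ when $|\tau-g(x)|\le3\zeta$.*

*Then $N=(dqT/\zeta)^{O(q+K)}$ documents give $\mathrm{err}(\hat g)\le\epsilon$ with probability at least $0.95$.*

*Proof.* Write $\mathcal E_\Lambda=\mathbb E\hat{\mathcal E}_\Lambda$.

**Step 1: Small energy implies decoupling.** Extend $\hat v$ by 0 below $\mathcal I$ and by 1 above it. Put $h_u(x)=[\hat v(x,g(x)+u)]$. A change of variable gives

$$g-\hat g=\int_{-B-1}^{B+1}h_u\,du-(B+1).$$

The set $D=L-\hat\Lambda+[-\rho,\rho]$ has length at most $\epsilon$. For $u\in D$, use $\|h_u\|_*\le1/2$. For other $u$, use Cheeger's inequality and the bound $\|\nabla h_u(x)\|\le\sqrt2\,\|\nabla_\alpha\hat v(x,g(x)+u)\|$, valid for almost every $(x,u)$. This gives

$$\mathrm{err}(\hat g)\le\frac\epsilon2+\sqrt2\,\kappa\,\mathbb E_\mu\int_{\tau\in\mathcal I:\ \tau-g(x)\notin D}\|\nabla_\alpha\hat v\|\,d\tau .$$

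By (a), the integral of $1/(W_{\hat\Lambda}+\lambda)$ over the same region is at most $(B+2)(2+\mu(\mathcal A)/\lambda)\le9B$. By Cauchy–Schwarz,

$$\mathrm{err}(\hat g)\le\epsilon/2+\kappa\sqrt{18B\,\mathcal E_{\hat\Lambda}(\hat v)}. \tag{8}$$

**Step 2: A potential of small energy exists.** Let $v^0(x,\tau)=[(\tau-g(x))/\zeta]$ at grid points, interpolated linearly in $\tau$. It has the required boundary values, and almost everywhere

$$\|\nabla_\alpha v^0\|^2\le2\alpha^2\zeta^{-2}\,\mathbf 1\{|\tau-g(x)|\le2\zeta\}.$$

In this step, $P_t$ and $(X_t)$ denote the OU semigroup and stationary OU process of $\gamma'$. Take $t=\zeta^2/(4\alpha^2\log(2b/\lambda))$ and $v^1=P_tv^0$. Since $\nabla P_t=e^{-t}P_t\nabla$, Jensen's inequality gives $\|\nabla_\alpha v^1\|^2\le P_t\|\nabla_\alpha v^0\|^2$. With $E_0=8\alpha^2/\zeta$, it follows for every $x$ that

$$\int_{\mathcal I}\|\nabla_\alpha v^1\|^2d\tau\le E_0,$$

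$$\int_{|\tau-g(x)|>3\zeta}\|\nabla_\alpha v^1\|^2d\tau\le E_0\Pr\big(|g(X_t)-g(x)|>\zeta\mid X_0=x\big).$$

After centering, we can write $X_0$ and $X_t$ as $\Sigma^{1/2}(Y\cos\vartheta\mp Y'\sin\vartheta)$, with independent $Y,Y'\sim\gamma$ and $\sin^2\vartheta=(1-e^{-t})/2$. Given $Y$, the difference $g(X_t)-g(X_0)$ is odd and $\alpha\sqrt{2t}$-Lipschitz in $Y'$. Therefore

$$\Pr\big(|g(X_t)-g(X_0)|>u\big)\le2e^{-u^2/(4\alpha^2t)}\qquad(u,t>0). \tag{9}$$

For our $t$ and $u=\zeta$, the right side is $\lambda/b$.

Split the energy of $v^1$ into the region $x\in\mathcal A$, the region $|\tau-g(x)|>3\zeta$, and the rest. Using $\mu(\mathcal A)\le\lambda$, then (9) with $\mu\le b\gamma'$, and then (b), each contributes at most $2\lambda E_0$.

Let $v^2$ be the Hermite truncation of $v^1$ at degree $q$. It is a potential. The gradients of distinct Hermite components are orthogonal in $L^2(\gamma')$, so

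$$\mathcal E_{\Lambda^*}(v^1-v^2)\le2be^{-2qt}E_0\le\lambda E_0 .$$

Hence $\mathcal E_{\Lambda^*}(v^2)\le14\lambda E_0=112\alpha^2\lambda/\zeta$.

**Step 3: The energies concentrate.** The span of the potentials has dimension $M\le(B+2)(d+1)^q/\zeta$. Choose a basis $e_1,\dots,e_M$ that is orthonormal for the positive definite form $\mathbb E_\mu\int\|\nabla_\alpha v\|^2d\tau$. Each $p_i(x)=\int\|\nabla_\alpha e_i\|^2d\tau$ is a nonnegative polynomial of degree at most $2q$ with $\mathbb E_\mu p_i=1$.

The Carbery–Wright inequality [4] states that a nonzero polynomial $p$ of degree at most $n$ satisfies $\gamma'(|p|\le\xi\|p\|_{L^2(\gamma')})\le C_0n\xi^{1/n}$, with $C_0$ universal. For $n=2q$ and $\xi=(4C_0qb)^{-2q}$, this event has $\mu$-measure at most $1/2$. Thus $1\ge\xi\|p_i\|_{L^2(\gamma')}/2$, and $\mathbb E_\mu p_i^2\le4b/\xi^2$.

One document contributes at most $2\sqrt{p_ip_j}$ in absolute value to entry $(i,j)$ of the quadratic form. The matrix of $\hat{\mathcal E}_\Lambda-\mathcal E_\Lambda$ therefore has expected squared Frobenius norm at most $16bM^2/(\xi^2N)$. There are at most $(B/\zeta+1)^K$ candidates. For the stated $N$, Markov's inequality shows that all these Frobenius norms are at most $\lambda/2$ with probability at least $0.95$.

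The matrix of $\mathcal E_\Lambda$ is at least $\lambda\,\mathrm{Id}$. On this event, then, $\frac12\mathcal E_\Lambda\le\hat{\mathcal E}_\Lambda\le\frac32\mathcal E_\Lambda$ for all $\Lambda$, and so $\mathcal E_{\hat\Lambda}(\hat v)\le3\mathcal E_{\Lambda^*}(v^2)$. By (8),

$$\mathrm{err}(\hat g)\le\epsilon/2+78\kappa\alpha\sqrt{B\lambda/\zeta}\le\epsilon.\qquad\square$$

To prove Theorem 3, use (1), the weights (2), and $m\ge12e^{2B}\zeta^{-2}\log(2/\lambda)$. Then $\eta\le\zeta\le\rho/8$. By (3), $y_i-g(x_i)$ lies within $2\zeta$ of $L$ with conditional probability at least $1-\lambda$.

On that event, $\mathrm{dist}(\tau-g(x_i),L-\Lambda)>8\zeta$ forces $w_{i,\Lambda}(\tau)=1$. If $\Lambda^*$ is $L$ rounded to the grid, then $|\tau-g(x_i)|\le3\zeta$ forces $w_{i,\Lambda^*}(\tau)=0$. Hence (a) and (b) hold with $\mathcal A=\emptyset$. Finally, $q\ge K$, and $q$, $1/\zeta$ and $1/\lambda$ are all $T^{O(1)}$. This gives the stated sample size and running time. $\square$

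### A.5 Proof of Theorem 4

**Part 1.** Let $\psi(a)=(1,e^a,\dots,e^{(2K-1)a})$, and let $\mathcal C(\Theta)$ be the convex hull of $\psi(\Theta)$. Any $2K$ distinct vectors $\psi(a)$ are linearly independent, by the Vandermonde determinant. By compactness there is $\theta>0$ such that

$$\mathrm{dist}(\Theta,\Theta')\ge\rho/2\quad\Longrightarrow\quad\mathrm{dist}(\mathcal C(\Theta),\mathcal C(\Theta'))\ge4\theta \tag{10}$$

for all nonempty $\Theta,\Theta'\subset[-2B-1,1]$ with at most $K$ points each. Choose $\zeta\le\rho/2$, with $1/\zeta$ an integer, so that moving $a$ by at most $5\zeta$ within this interval moves $\psi(a)$ by at most $\theta$. This fixes $\lambda$ and $q$, independently of $d$.

From a first batch of $N'$ documents we construct a function $\hat M$ such that, with probability at least $0.95$, the set

$$\mathcal A=\{x:\mathrm{dist}(\hat M(x),\mathcal C(g(x)+L))>\theta\}$$

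has $\mu(\mathcal A)\le\lambda$. Let $p=d\mu/d\gamma$ and $F=P_t(p\,\psi(\log c))$. The first coordinate of $F$ is $F_0=P_tp$. We need three estimates.

First, let $S=\{F_0<\lambda/3\}$. The operator $P_t$ is positive semidefinite and fixes constants, so

$$\mu(S)^2\le\langle p\mathbf 1_S,P_t(p\mathbf 1_S)\rangle_\gamma\le\tfrac\lambda3\,\mu(S).$$

Thus $\mu(S)\le\lambda/3$.

Second, $F(x)/F_0(x)$ is an average of vectors $\psi(\log c(x'))$. Each lies within $O_K(|g(x')-g(x)|)$ of $\mathcal C(g(x)+L)$. By convexity and (9),

$$\mathbb E_\mu\big[F_0\cdot\mathrm{dist}(F/F_0,\mathcal C(g+L))\big]=O_K(b^2\alpha\sqrt t).$$

For a small constant $t$, this distance is at most $\theta/2$ outside $S$ and a further set of measure $\lambda/3$.

Third, if $C_1,\dots,C_{2K-1}$ are the clicks on a document $x$, then $(1,C_1,C_1C_2,\dots,C_1\cdots C_{2K-1})$ has conditional mean $\psi(\log c(x))$. Averaging its products with the orthonormal Hermite polynomials gives unbiased estimates of the Hermite coefficients of $p\,\psi(\log c)$. Keep the degrees up to $q'$ and apply $P_t$, obtaining $\hat F$. Then

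$$\mathbb E\|\hat F-F\|^2_{L^2(\gamma)}\le2Kb\Big(\frac{(d+1)^{q'}}{N'}+e^{-2q't}\Big).$$

A constant $q'$ and $N'=O(d^{q'})$ make this smaller than any prescribed constant. Put $\hat M=\hat F/\hat F_0$, or $0$ where $\hat F_0\le0$. The coordinates of $F/F_0$ lie in $[0,1]$. Markov's inequality therefore gives, with probability at least $0.95$, that $\|\hat M-F/F_0\|\le\theta/2$ outside $S$ and a further set of measure $\lambda/3$. Altogether $\mu(\mathcal A)\le\lambda$.

On a second batch, use the weights

$$w_{i,\Lambda}(\tau)=\mathbf 1\{\mathrm{dist}(\hat M(x_i),\mathcal C(\tau^\circ+\Lambda))>2\theta\},$$

where $\tau^\circ$ is the grid point nearest to $\tau$. Each is computed by a quadratic program of constant size. Condition (a) follows from (10). Condition (b) follows from the choice of $\zeta$, with $\Lambda^*$ the rounding of $L$. Lemma 4 completes the proof.

**Part 2.** Take $L=\{-jB/K:1\le j\le K\}$. Let $f$ be the function in (7), now with $H=\min\{\alpha/5,B/(3K)\}$. Put $g_0=0$ and $g_1=-B/(3K)-f$.

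For every $x$, the sets $\exp(L)$ and $\exp(g_1(x)+L)$ strictly interlace. List their union as $a_1<\dots<a_{2K}$. The divided-difference coefficients $1/\prod_{j\ne i}(a_i-a_j)$ alternate in sign and annihilate all polynomials of degree at most $2K-2$. Normalize their positive and negative parts. This gives one probability law on each of the two sets, and the laws have equal moments up to order $2K-2$.

If each document drew its grade independently from these laws, its $m\le2K-2$ clicks would have the same conditional law in both scenarios. To make the grade a function of $x$, divide the first coordinate into intervals of width $w$. Draw one grade independently for each interval, using the law at its left endpoint. The laws are uniformly continuous in $x^{(1)}$, and as $w\to0$ the $N$ documents fall in distinct intervals with probability tending to one. The total variation distance between the two logs therefore tends to zero. Hence

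$$\mathcal R_\gamma(N,m)\ge\|f\|_*/2\ge0.21H\ge\min\{\alpha,B/K\}/25.\qquad\square$$
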